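# Energy-norm stability of the adaptive Uzawa algorithm for nonsymmetric generalized saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact adaptive Uzawa algorithm of Shen and Xiang uses $\theta$ times the steepest descent step of a symmetrized Schur complement. We ask how much it can amplify the error in the energy norm, which never increases in the symmetric case for $0<\theta<2$. Let $\alpha$ measure the nonsymmetry of the positive definite leading block, and let $\kappa$ be the condition number of the preconditioned symmetrized Schur complement. For each fixed $0<\theta<1$, the worst-case amplification has exact order $\log(2\min\{\alpha,\kappa\})$. For $\theta=1$ it is at most $1+\frac14\log\kappa$, and it is also bounded in terms of $\alpha$ alone. For $16/\pi^2<\theta<2$ the algorithm still converges, but the amplification can grow like a power of $\kappa$ with $\alpha$ bounded, and no relative tolerance for the inner solves guarantees convergence on all problems. The range $1<\theta\le16/\pi^2$ is left open.

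## 1 Introduction

We study the real linear system

$$
\begin{bmatrix}A&B\\B^T&-D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}
$$

where $A$ is $n\times n$, $B$ is $n\times m$, and $D$ is symmetric positive semidefinite. Discretized Oseen equations are the standard example [3].

For a matrix $G$ write $G_s=\frac12(G+G^T)$, and write $\|v\|_G=\langle Gv,v\rangle^{1/2}$ when $G_s\ge0$. We assume throughout that $A_s$ and $H=B^TA_s^{-1}B+D$ are positive definite and that

$$
\langle Av,w\rangle\le\alpha\|v\|_{A_s}\|w\|_{A_s}\quad\text{for all }v,w.\tag{1.2}
$$

Let $S=B^TA^{-1}B+D$, and let $\widehat S$ be a symmetric positive definite preconditioner with $\operatorname{cond}(\widehat S^{-1}H)\le\kappa$.

Bramble, Pasciak and Vassilev [4] analyzed Uzawa algorithms with constant parameters for nonsymmetric $A$, and Cao [5] included $D\ne0$. Variable relaxation parameters were introduced by Hu and Zou [6] for symmetric problems and studied further in [7]. Shen and Xiang combined these ideas as follows.

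**Algorithm 1.1** (Shen–Xiang [9, Algorithm 2.1]). Given $y_0$, compute for $i=0,1,2,\dots$, stopping if $g_i=0$,

$$
\begin{aligned}
x_{i+1}&=A^{-1}(f-By_i),\qquad g_i=B^Tx_{i+1}-Dy_i-g,\\
y_{i+1}&=y_i+\theta\tau_i\widehat S^{-1}g_i,\qquad
\tau_i=\frac{\langle g_i,\widehat S^{-1}g_i\rangle}{\|\widehat S^{-1}g_i\|_H^2}.
\end{aligned}
$$

With $e_i=y-y_i$ we have $g_i=Se_i$, and the energy norm of the error is

$$
\|e_i\|_S=\big(\|x-x_{i+1}\|_{A_s}^2+\|e_i\|_D^2\big)^{1/2}.
$$

If $A$ is symmetric, then $S=H$ and this norm decreases for every $\widehat S$ and every $0<\theta<2$. We ask what remains of this property without symmetry. Define

$$
\Gamma_\theta(\alpha,\kappa)=\sup\frac{\|e_i\|_S}{\|e_0\|_H},
$$

where the supremum is over all dimensions, all problems and preconditioners with the constants $\alpha$ and $\kappa$, all $y_0\neq y$, and all $i$. This is a nondecreasing function of $\alpha$ and $\kappa$, and $\Gamma_\theta\ge1$. Exchanging the two norms changes the quotient by a factor depending only on $\alpha$ (Lemma 2.1).

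The existing analyses use other norms. Theorem 2.1 of [9] bounds one step in a norm that depends on the current residual, so these bounds cannot simply be multiplied. The exact iteration in [4] contracts in the norm of the preconditioner. Xu, Jiang and Gao [12] use a different step, which decreases the Euclidean residual, and Badea [2] treats constant steps for nonlinear perturbations. A contraction in the norm of the preconditioner gives $\Gamma_\theta\le\sqrt\kappa$, and we have found no better bound for Algorithm 1.1.

Our results are as follows.

1. For $0<\theta<1$,
$$
c\log(2\min\{\alpha,\kappa\})\le\Gamma_\theta(\alpha,\kappa)\le C_\theta\log(2\min\{\alpha,\kappa\}).
$$
Here $c>0$ is absolute, and $C_\theta$ depends only on $\max\{\theta,\frac12\}$.
2. For $0<\theta\le1$, $\Gamma_\theta(\alpha,\kappa)\le1+\frac14\log\kappa$ and $\sup_\kappa\Gamma_\theta(\alpha,\kappa)<\infty$.
3. For $16/\pi^2<\theta<2$ there is $\alpha_0=\alpha_0(\theta)$ such that $\Gamma_\theta(\alpha_0,\kappa)$ grows at least like a positive power of $\kappa$. For such $\theta$ and every positive inner tolerance, the inexact iteration has a divergent run on some problem.

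The difficulty is that one factor $I-\theta\tau_i\widehat S^{-1}S$ can have norm as large as $\theta\kappa-1$. In the language of [1], the iteration is an explicit Euler method that violates its stability restriction. We show that for $\theta\le1$ it nevertheless does not increase a certain non-Euclidean norm. This is the classical resolvent norm of a real interpolation space [8]; what appears to be new is its monotonicity under the adaptive step. The logarithmic lower bound uses Fejér's polynomials [13] and the backward shift model of a contraction [10].

Section 2 proves the monotonicity and the bound in terms of $\kappa$. Section 3 removes the dependence on the preconditioner. Section 4 contains the examples. We collect the main notation here.

| Symbol | Meaning |
|---|---|
| $T=S^{-1}$ | inverse of the Schur complement |
| $t_i=\theta\tau_i$ | step length |
| $R_s=(I+sS)^{-1}$, $e(s)=R_se$ | resolvent and smoothed error, when $\widehat S=I$ |
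| $\Phi(e;s)=2\sqrt s\,\lVert R_sSe\rVert$ | size of $e$ at scale $s>0$ |
| $\Phi_i(s)=\Phi(e_i;s)$ | the same for the $i$th error |

## 2 Analysis of the algorithm in a resolvent norm

In Sections 2 and 3 we change the variable $y$ to $\widehat S^{1/2}y$, so that $\widehat S=I$. Then

$$
e_{i+1}=e_i-t_ig_i,\qquad g_{i+1}=(I-t_iS)g_i,\qquad \tau_i=\|g_i\|^2/\|g_i\|_H^2 .
$$

Let $h_-$ and $h_+$ be the extreme eigenvalues of $H$. The first lemma is essentially in [4, 9].

**Lemma 2.1.** *For all $v,w$,*

$$
\langle Sv,w\rangle\le\|v\|_S\|w\|_H,\qquad \|v\|_S\le\|v\|_H\le\alpha\|v\|_S.\tag{2.1}
$$

*Moreover $T_s\ge H^{-1}$ and $|\langle Tv,w\rangle|\le\alpha\|v\|_T\|w\|_T$.*

*Proof.* We have $\|v\|_S^2=\|A^{-1}Bv\|_{A_s}^2+\|v\|_D^2$ and $\|w\|_H^2=\|Bw\|_{A_s^{-1}}^2+\|w\|_D^2$. The Cauchy–Schwarz inequality gives the first bound in (2.1), and $w=v$ gives the second. The third follows from $\|Bv\|_{A_s^{-1}}\le\alpha\|A^{-1}Bv\|_{A_s}$, which is (1.2).

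The first bound says that $\|Sv\|_{H^{-1}}^2\le\langle Sv,v\rangle$, that is, $T_s\ge H^{-1}$. Finally, $\langle Tv,w\rangle=\langle STw,Tv\rangle$ and $\|Tv\|_S=\|v\|_T$. ∎

Convergence follows by the usual argument for cocoercive operators (cf. [11]).

**Lemma 2.2.** *For $0<\theta<2$,* $\ \|e_{i+1}\|^2\le\big(1-\frac{\theta(2-\theta)}{\alpha^2\kappa}\big)\|e_i\|^2$.

*Proof.* Since $\tau_i\|g_i\|^2\le\|g_i\|_{H^{-1}}^2\le\|e_i\|_S^2$, we get $\|e_{i+1}\|^2\le\|e_i\|^2-(2-\theta)t_i\|e_i\|_S^2$. Now use $t_i\ge\theta/h_+$ and $\|e_i\|_S^2\ge h_-\|e_i\|^2/\alpha^2$. ∎

If $G_s\ge0$ and $0<\sigma\le s$, then $\|(I+\sigma G)a\|\le\|(I+sG)a\|\le\frac s\sigma\|(I+\sigma G)a\|$ for every $a$. Hence

$$
\|(I+sG)^{-1}w\|\le\|(I+\sigma G)^{-1}w\|\le\tfrac s\sigma\|(I+sG)^{-1}w\|.\tag{2.2}
$$

**Lemma 2.3.** *For $s>0$ and all vectors $e$:*

*(i) $\|e(s)\|_S\le\|e\|_H$ and $\Phi(e;s)\le\|e\|_H$;*

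*(ii) $\|e(s)\|_S\le\|e\|/(2\sqrt s)$;*

*(iii) $\|e'(s)\|_S\le\Phi(e;s)/(4s)$;*

*(iv) $\|e-e(s)\|_S\le\frac12\sqrt s\,\|Se\|$ and $\|e-e(s)\|_S\le\frac12\sqrt{sh_+}\,\Phi(e;s)$.*

*Proof.* From $e=e(s)+sSe(s)$ we obtain

$$
\|e(s)\|_S^2+\tfrac14\Phi(e;s)^2=\langle Se(s),e\rangle\le\|e(s)\|_S\|e\|_H,
$$

which gives (i). Also $s\|e(s)\|_S^2=\langle e,e(s)\rangle-\|e(s)\|^2\le\frac14\|e\|^2$, which is (ii). For (iii), apply (ii) to $e'(s)=-R_s(R_sSe)$. For (iv), use $e-e(s)=sR_sSe$ together with (ii), or with $S_s\le h_+I$. ∎

The next lemma describes the effect of one step on $\Phi$ by two scalar functions. For $0\le\gamma\le1$ put

$$
E_\gamma(s,\phi,\eta)=\frac{s(1+\phi+\eta-\gamma)^2+(s+\gamma)^2\phi}{(1+s+\phi+\eta)^2}.
$$

**Lemma 2.4.** *Let $z=Se$ satisfy $\|z\|=1$ and $\|z\|_H\le1$. There are functions $\phi,\eta\ge0$ on $(0,\infty)$ such that $s\phi(s)$ is nondecreasing and*

$$
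\tfrac14\Phi(e-\gamma z;s)^2=E_\gamma(s,\phi(s),\eta(s)),\tag{2.3}
$$

$$
\phi(s)-\sqrt{s\phi(s)\phi(\sigma)/\sigma}\le\alpha\sqrt{1+\eta(s)}\,\big(\sqrt{\eta(s)}+\sqrt{\eta(\sigma)}\big)\tag{2.4}
$$

*for all $s,\sigma>0$ and $0\le\gamma\le1$.*

*Proof.* We have $\langle w,z\rangle^2\le\|w\|_{H^{-1}}^2\le\|w\|_T^2$, so $T'=T-zz^T$ has a positive semidefinite symmetric part. Let $\Pi$ be the orthogonal projection onto $z^\perp$ and let $G=\Pi T|_{z^\perp}$. Put

$$
v(s)=-(G+sI)^{-1}\Pi Tz,\quad w(s)=z+v(s),\quad \phi(s)=s\|v(s)\|^2,\quad\eta(s)=\|w(s)\|_{T'}^2 .
$$

By (2.2), $s\|v(s)\|$ is nondecreasing, and hence so is $s\phi(s)$.

By construction $(T+sI)w(s)=bz$ for a scalar $b$. Taking the inner product with $w(s)$ gives $b=1+s+\phi+\eta$. Since $R_sS=(T+sI)^{-1}$ and $e=Tz$,

$$
R_sS(e-\gamma z)=z-\frac{s+\gamma}{b}\,w(s)=\frac{(1+\phi+\eta-\gamma)z-(s+\gamma)v(s)}{b}.
$$

This proves (2.3).

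The vector $a=w(s)-w(\sigma)=v(s)-v(\sigma)$ is orthogonal to $z$. Therefore $s\langle v(s),a\rangle=-\langle Tw(s),a\rangle$ and $\|a\|_T=\|a\|_{T'}\le\sqrt{\eta(s)}+\sqrt{\eta(\sigma)}$. The left side of (2.4) is at most $s\langle v(s),a\rangle$, so Lemma 2.1 gives (2.4). ∎

Suppose more generally that $z=Se\ne0$ and $0<\ell\le\|z\|^2/\|z\|_H^2$. Replacing $(S,H,s)$ by $(\ell S,\ell H,s/\ell)$ preserves Lemma 2.1 and multiplies $\Phi$ by $\sqrt\ell$. After this change and a scaling of $e$, Lemma 2.4 applies. Its case $\gamma=0$ yields

$$
\|R_sz\|\ge\frac{\ell}{\ell+s}\|z\|,\qquad\text{and in particular}\qquad\sqrt\ell\,\|z\|\le\Phi(e;\ell).\tag{2.5}
$$

The following lemma is the main step. It says that $\Phi$ can increase at one scale only if it was already larger at a coarser scale.

**Lemma 2.5.** *Let $0<\gamma\le1$. There are $\rho<1$ and $K\ge1$ with the following property. Let $z=Se\ne0$, $0<\ell\le\|z\|^2/\|z\|_H^2$ and $e^+=e-\gamma\ell z$. If $\Phi(e^+;s)>\Phi(e;s)$, then*

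$$
\Phi(e^+;s)\le\rho\,\Phi(e;s')\quad\text{for some }s'\in[s,K(s+\ell)].
$$

*For $\gamma<1$ one can take $K=81$ and $\rho^2=\max\{\frac12,\sqrt{\gamma(2-\gamma)}\}$. For $\gamma=1$ the constants depend only on $\alpha$.*

*Proof.* Scale so that $\ell=\|z\|=1$. Write $\Phi$ and $\Phi^+$ for the two functions, and $\phi,\eta$ for the values $\phi(s),\eta(s)$. By (2.3), the inequality $\Phi^+(s)>\Phi(s)$ means that

$$
\gamma\phi>s(2-\gamma+2\eta).\tag{2.6}
$$

Put

$$
F_\gamma(s,\phi)=E_\gamma(s,\phi,0)=\frac{s\phi(2+s+\phi)+(1-\gamma)^2s+\gamma^2\phi}{(1+s+\phi)^2}.
$$

The derivative $\partial_\eta E_\gamma$ has the sign of $s(1+\eta-\gamma)-\gamma\phi$. Thus $E_0$ is strictly increasing in $\eta$, while (2.6) makes $E_\gamma(s,\phi,\cdot)$ decreasing on $[0,\eta]$. Also $\partial_\phi F_0=s^2(3+s+\phi)/(1+s+\phi)^3>0$. Since $\phi(\sigma)\ge s\phi/\sigma$ for $\sigma\ge s$, we get

$$
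\tfrac14\Phi^+(s)^2\le F_\gamma(s,\phi),\qquad \tfrac14\Phi(\sigma)^2\ge F_0(\sigma,s\phi/\sigma)\quad(\sigma\ge s).\tag{2.7}
$$

We also have, directly from (2.3),

$$
\Phi^+(s)^2\le4s+\frac{4(1+s)^2\phi}{(1+s+\phi)^2},\qquad
\Phi(\sigma)\ge2\sqrt\sigma\,\frac{1+\phi(\sigma)+\eta(\sigma)}{1+\sigma+\phi(\sigma)+\eta(\sigma)}.\tag{2.8}
$$

*Case 1: $\phi\ge81(1+s)$.* Take $s'=1+9s$. Then $\phi(s')\ge s\phi/s'\ge9s$, so (2.8) gives $\Phi(s')^2\ge s'$. It also gives $\Phi^+(s)^2\le4s+4(1+s)/81\le s'/2$. This case is settled for all $\gamma\le1$.

*Case 2: $\phi<81(1+s)$ and $\gamma<1$.* Put

$$
\lambda=\sqrt{\frac{\gamma}{2-\gamma}},\quad\mu=\frac{2\lambda}{1+\lambda^2}=\sqrt{\gamma(2-\gamma)},\quad s'=\lambda\phi,\quad\phi'=\frac s\lambda,\quad X=s'+\phi' .
$$

By (2.6), $s\le\lambda^2\phi$. This implies $s\le s'\le81(1+s)$, $X\le\mu(s+\phi)$ and

$$
(1-\gamma)^2s+\gamma^2\phi\le\lambda^2\phi\le\mu s' .
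$$

Now $s\phi=s'\phi'$, and $(\phi'(2+t)+\mu)/(1+t)^2$ decreases in $t\ge0$. Replacing $s+\phi$ by $X/\mu$ gives

$$
F_\gamma(s,\phi)\le\mu s'\,\frac{\phi'(2\mu+X)+\mu^2}{(\mu+X)^2}\le\mu s'\,\frac{\phi'(2+X)+1}{(1+X)^2}=\mu F_0(s',\phi').
$$

For the middle inequality, the difference of the two fractions has the numerator $(1-\mu)\big(2\mu+(1+\mu)X\big)(X-\phi')\ge0$. By (2.7), $\Phi^+(s)^2\le\mu\Phi(s')^2$.

*Case 3: $\gamma=1$.* Suppose that no constants exist for some $\alpha$. Then there is a sequence of instances, indexed by $k\ge81$, that satisfy (2.6) and

$$
\Phi(\sigma)\le(1+1/k)\,\Phi^+(s)\qquad\text{for }s\le\sigma\le k(1+s).\tag{2.9}
$$

By Case 1 and (2.6), $s(1+2\eta)<\phi<81(1+s)$.

Suppose first that $s\to\infty$ along a subsequence, so that eventually $\eta\le81$. Take $\sigma=50s$. If $\phi(\sigma)<\sigma/4$, the left side of (2.4) exceeds $s/2$, which forces $\eta(\sigma)\ge\sigma/4$ for large $s$. In either case (2.8) gives $\Phi(\sigma)^2\ge4\sigma/25=8s$ and $\Phi^+(s)^2\le6s$. This contradicts (2.9).

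We may therefore assume that $s\to s_*$ and $\phi\to\phi_*$, with $s_*\le\phi_*<\infty$. Since $F_1(s,\phi)=F_0(\phi,s)$, (2.7) and (2.9) give

$$
F_0(\sigma,s_*\phi_*/\sigma)\le F_0(\phi_*,s_*)\qquad\text{for all }\sigma>s_* .
$$

This excludes $\phi_*=s_*=0$, where the right side vanishes. It also excludes $\phi_*=s_*>0$, because $F_0(\sigma,s_*^2/\sigma)$ has a positive derivative at $\sigma=s_*$. Hence $\phi_*>s_*$.

Now take $\sigma=\phi$ and write $\tilde\phi=\phi(\sigma)\ge s$ and $\tilde\eta=\eta(\sigma)$. Then

$$
F_0(\phi,s)\le E_0(\phi,\tilde\phi,\tilde\eta)\le(1+1/k)^2E_1(s,\phi,\eta)\le(1+1/k)^2F_0(\phi,s).
$$

The monotonicity properties noted before (2.7) are strict at the limiting values, because $\phi_*>0$. They force $\tilde\phi\to s_*$, $\tilde\eta\to0$ and $\eta\to0$. In (2.4) the left side then tends to $\phi_*-s_*>0$ and the right side tends to zero, a contradiction. ∎

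**Theorem 2.1.** *Let $0<\theta\le1$. Then $\sup_{s>0}\Phi_i(s)$ is nonincreasing in $i$, and*

$$
\|e_i\|_S\le\big(1+\tfrac14\log\kappa\big)\|e_0\|_H\qquad\text{for all }i.
$$

*Proof.* The first claim is Lemma 2.5 with $\gamma=\theta$ and $\ell=\tau_i$. Thus $\Phi_i(s)\le\|e_0\|_H$ by Lemma 2.3(i). The other parts of Lemma 2.3 give

$$
\begin{aligned}
\|e_i\|_S&\le\|e_i-e_i(1/h_+)\|_S+\int_{1/h_+}^{1/h_-}\|e_i'(s)\|_S\,ds+\|e_i(1/h_-)\|_S\\
&\le\big(\tfrac12+\tfrac14\log\kappa\big)\|e_0\|_H+\tfrac12\sqrt{h_-}\,\|e_i\| .
\end{aligned}
$$

Finally, $\sqrt{h_-}\|e_i\|\le\sqrt{h_-}\|e_0\|\le\|e_0\|_H$ by Lemma 2.2. ∎

## 3 Analysis of stability for an arbitrary preconditioner

**Theorem 3.1.** *If $0<\theta<1$, then $\Gamma_\theta(\alpha,\kappa)\le C_\theta\log(2\alpha)$, where $C_\theta$ depends only on $\max\{\theta,\frac12\}$. If $\theta=1$, then $\Gamma_\theta(\alpha,\kappa)$ is bounded by a constant depending only on $\alpha$.*

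The proof needs three lemmas. The first shows that the residual becomes small at some index in any long enough stretch of steps.

**Lemma 3.1.** *Let $0<\theta\le1$, $s>0$ and $t_j+\dots+t_k\ge4\alpha^2s$. Then $\|g_i\|\le4\|R_sg_j\|$ for some $i\in[j,k]$.*

*Proof.* Put $a=\|R_sg_j\|$ and suppose that $\|g_i\|>4a$ for $j\le i\le k$. Let $\sigma_j=s$ and $\sigma_{i+1}=\sigma_i-t_i/(4\alpha^2)$. We show by induction that $\sigma_i>0$ and $\|R_{\sigma_i}g_i\|\le a$ for $j\le i\le k+1$. This contradicts $\sigma_{k+1}\le0$.

Assume the claim for some $i\le k$, and put $u=R_{\sigma_i}g_i$ and $\sigma=\sigma_{i+1}$. By (2.5), $\sigma_i>3\tau_i\ge3t_i$, so $\sigma>\frac{11}{12}\sigma_i>0$. By (2.2), $w=R_\sigma g_i$ satisfies $\|w\|\le\frac13\|g_i\|$.

Since $g_i=w+\sigma Sw$, the number $p=\sigma\langle Sw,g_i\rangle$ satisfies

$$
p\ge\tfrac23\|g_i\|^2,\qquad p\ge\sigma^2\|Sw\|^2,\qquad p^2\le\sigma^2\|w\|_S^2\|g_i\|^2/\tau_i .
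$$

Hence $t_i\|Sw\|^2\le\frac32\|w\|_S^2$, and

$$
\|R_\sigma g_{i+1}\|^2=\|w-t_iSw\|^2\le\|w\|^2-\tfrac12t_i\|w\|_S^2 .
$$

On the other hand, $u=w-\frac{t_i}{4\alpha^2}SR_{\sigma_i}w$. By (2.1) and Lemma 2.3(i), $\langle SR_{\sigma_i}w,w\rangle\le\|w\|_H^2\le\alpha^2\|w\|_S^2$. Therefore $\|u\|^2\ge\|w\|^2-\frac12t_i\|w\|_S^2$, which completes the induction. ∎

For the rest of the section let $0<\theta\le1$ and $\|e_0\|_H=1$, so that $\Phi_i(s)\le1$. Put $\gamma=\max\{\theta,\frac12\}$ and $\ell_i=t_i/\gamma$. Then

$$
t_i\le\ell_i\le\min\{\tau_i,2t_i\}.
$$

Lemma 2.5 applies to every step with this $\gamma$ and $\ell=\ell_i$. Let $\rho$ and $K$ be its constants.

Fix a final index $N\ge1$, and put $L_i=\ell_i+\dots+\ell_{N-1}$ and $L_N=0$. Let $i_0=0$, and let $i_{k+1}$ be the least index with $L_{i_{k+1}}\le\frac12L_{i_k}$, until $i_J=N$. The steps $i_k\le i<i_{k+1}$ form the $k$th *block*. Put $s_k=L_{i_k}$ and

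$$
M_k=\sup\{\Phi_i(s):\ i_k\le i\le N,\ 0<s\le s_k\},\qquad0\le k<J .
$$

**Lemma 3.2.** $\ \|e_N\|_S\le1+5\sum_{k<J}M_k$.

*Proof.* We have $\|e_0(s_0)\|_S\le1$ and $e_N(s_J)=e_N$. It is therefore enough to show that

$$
\|e_{i_{k+1}}(s_{k+1})-e_{i_k}(s_k)\|_S\le5M_k .
$$

Write $s=s_k$, $M=M_k$ and $j=i_{k+1}$. For $i$ in the block, (2.5) gives

$$
t_i\|g_i\|_H\le\sqrt{\ell_i}\,\|g_i\|\le M.\tag{3.1}
$$

Let $u_i=R_sg_i$. Then $s\|Su_i\|^2\le\langle Su_i,g_i\rangle\le\|u_i\|_S\|g_i\|_H$, so

$$
t_i^2\|Su_i\|^2\le t_i\|u_i\|_SM/s\le t_i\|u_i\|_S^2+t_iM^2/(4s^2).
$$

Since $u_{i+1}=u_i-t_iSu_i$, it follows that

$$
\|u_{i+1}\|^2\le\|u_i\|^2-t_i\|u_i\|_S^2+t_iM^2/(4s^2).
$$

Sum over the block, using $\sum t_i\le s$ and $\|u_{i_k}\|^2\le M^2/(4s)$. This gives $\sum t_i\|u_i\|_S^2\le M^2/(2s)$. As $e_{i+1}(s)-e_i(s)=-t_iu_i$, the Cauchy–Schwarz inequality yields $\|e_j(s)-e_{i_k}(s)\|_S\le M$.

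It remains to show that $\|e_j(s_{k+1})-e_j(s)\|_S\le4M$. If $s_{k+1}\ge s/4$, this follows from Lemma 2.3(iii). Otherwise $\ell_{j-1}>s/4$, and (3.1) gives $\|g_{j-1}\|\le2M/\sqrt s$. For $0\le\sigma\le s$, parts (i) and (iv) of Lemma 2.3 then give

$$
\|e_j(\sigma)-e_{j-1}\|_S\le\tfrac12\sqrt\sigma\,\|g_{j-1}\|+t_{j-1}\|g_{j-1}\|_H\le2M .
$$

Apply this with $\sigma=s$ and $\sigma=s_{k+1}$. ∎

**Lemma 3.3.** *For an integer $p\ge1$ let $q_p=\lceil\log_2(256\alpha^2(2K/\rho^2)^p)\rceil$. If $pq_p\le k<J$, then $M_k\le\rho^p$.*

*Proof.* Let $i_k\le i\le N$ and $0<s\le s_k$. We trace the scale $s$ backwards, starting from $\sigma_i=s$. If $\Phi_{l+1}(\sigma_{l+1})\le\Phi_l(\sigma_{l+1})$, put $\sigma_l=\sigma_{l+1}$. Otherwise let $\sigma_l$ be the scale supplied by Lemma 2.5, and call step $l$ a *jump*.

The sequence $\Phi_l(\sigma_l)$ is nonincreasing in $l$, and each jump reduces it at least by the factor $\rho$. If there are at least $p$ jumps, then $\Phi_i(s)\le\rho^p$.

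Otherwise, write $q=q_p$ and divide the first $pq$ blocks into $p$ groups of $q$ consecutive blocks. One group, say blocks $a,\dots,a+q-1$, contains no jump. Thus $\sigma_l$ has a constant value $\sigma$ on it. We have $s\le s_{a+q}$, and $\ell_l\le s_{a+q}$ for every step after the group. Since each jump satisfies $\sigma_l\le K(\sigma_{l+1}+\ell_l)$,

$$
\sigma\le(2K)^ps_{a+q}\le(2K)^p2^{-q}s_a .
$$

The lengths $t_l$ in block $a$ add up to at least $s_a/4$. Lemma 3.1, at the scale $s_a/(16\alpha^2)$, gives an index $l$ in this block with $\|g_l\|\le8\alpha/\sqrt{s_a}$. Hence

$$
\Phi_i(s)\le\Phi_l(\sigma)\le2\sqrt\sigma\,\|g_l\|\le16\alpha(2K)^{p/2}2^{-q/2}\le\rho^p .\qquad∎
$$

*Proof of Theorem 3.1.* All $M_k$ are at most $1$, and at most $pq_p$ of them exceed $\rho^p$. By Lemma 3.2,

$$
\|e_N\|_S\le1+5\sum_{p\ge1}\rho^{p-1}pq_p .
$$

The series converges and depends only on $\rho$, $K$ and $\alpha$. For $\theta<1$, the constants $\rho$ and $K$ depend only on $\gamma$, and $q_p\le2\log_2\alpha+C_\theta p$. ∎

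**Remark.** The proofs of Theorems 2.1 and 3.1 use the step lengths only through $0<t_i\le\gamma\tau_i$, with a fixed $\gamma\in[\frac12,1]$. They therefore cover variable damping and constant steps $t\le\gamma/h_+$. They also cover the exact iteration with either of the other two step rules in [9]: replacing $A_s$ in $\tau_i$ by a preconditioner $A_0\le A_s$, with $\theta\le\gamma$, or replacing $H$ by $S_s$, with $\theta\le\gamma/\alpha^2$.

## 4 Examples

All examples have $D=0$, so the growth occurs in $\|x-x_{i+1}\|_{A_s}$ itself. We no longer assume that $\widehat S=I$. The following lemma lets us prescribe $S$ and $H$.

**Lemma 4.1.** *Let $H$ be symmetric positive definite and let $T_s\ge H^{-1}$. There is a problem (1.1) with $D=0$, $A_s=I$, $B^TB=H$, $S=T^{-1}$ and $\alpha=\|A\|\le3\|H\|\|T\|$.*

*Proof.* Put $\widetilde T=H^{1/2}TH^{1/2}$ and $W=(\widetilde T_s-I)^{1/2}$, and take

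$$
A=\begin{bmatrix}\widetilde T-W^2&W\\-W&I\end{bmatrix},\qquad B=\begin{bmatrix}H^{1/2}\\0\end{bmatrix}.
$$

Then $A_s=I$, the leading block of $A^{-1}$ is $\widetilde T^{-1}$, and $\|A\|\le1+\|\widetilde T\|+\|W\|\le3\|\widetilde T\|$. ∎

We first show that the logarithm cannot be removed.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that $\Gamma_\theta(\alpha,\kappa)\ge c\log(2\min\{\alpha,\kappa\})$ for all $0<\theta<2$.*

*Proof.* Let $L$ be a large integer and $N=2L$. Consider Fejér's polynomial

$$
P_1(\zeta)=\frac1{10}\sum_{k=1}^L\frac{\zeta^{L+k}-\zeta^{L-k}}k .
$$

The classical bound $|\sum_{k\le L}k^{-1}\sin k\psi|\le1+\pi$ gives $|P_1|<1$ on the unit circle. By the Fejér–Riesz theorem, $|P_1|^2+|P_2|^2=1$ there for some real polynomial $P_2$ of degree at most $N$.

Give the $\mathbb R^2$-valued polynomials the Euclidean inner product of their coefficients, and let $P=(P_1,P_2)$. Then $\|P\|=1$ and $P\perp\zeta^kP$ for $k\ge1$. Let $Uw=(w-w(0))/\zeta$, which is the adjoint of multiplication by $\zeta$. Put

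$$
\mathcal W=\operatorname{span}\{U^kP:1\le k\le N\},\qquad S_0=\tfrac12(I-U)|_{\mathcal W},\qquad V=\sum_{k=1}^NU^kP .
$$

Then $P\perp\mathcal W$, $\|V\|\le N$, $\|S_0^{-1}\|\le2N$ and $S_0V=\frac12UP$. For $a,w\in\mathcal W$ we have $\|w\|_{S_0}=\frac12\|(1-\zeta)w\|$ and

$$
\langle S_0a,w\rangle=\tfrac12\langle a,(1-\zeta)w\rangle,\qquad
\langle S_0V,w\rangle=-\tfrac12\langle P,(1-\zeta)w\rangle .
$$

Consequently $\langle S_0a,w\rangle\le(\|a-bV\|+|b|)\|w\|_{S_0}$ for every real $b$.

On $\mathcal W\oplus\mathbb R$ define

$$
S=S_0\oplus1,\qquad\widehat S=I\oplus20N^2,\qquad\|(a,b)\|_H^2=2\|a-bV\|^2+3b^2 .
$$

The last inequality gives $\langle Sv,w\rangle\le\|v\|_H\|w\|_S$ for all $v,w$ in this space, and hence $(S^{-1})_s\ge H^{-1}$. Lemma 4.1 provides a problem with $\alpha,\kappa\le CN^6$, where $C$ is absolute.

Start from $e_0=(V,1)$, so that $\|e_0\|_H=\sqrt3$, and write $e_i=(w_i,b_i)$. Suppose that $t_j\le2$ for all $j<i$. Then $|b_i|\le1$ and

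$$
w_i=\prod_{j<i}\Big(\big(1-\tfrac{t_j}2\big)I+\tfrac{t_j}2U\Big)V=\mathbb E\,U^{X_i}V,
$$

where $X_i$ is a sum of independent Bernoulli variables with means $t_j/2$.

Let $V_k$ be the first component of the coefficient of $\zeta^k$ in $V$. It is the sum of the coefficients of $P_1$ of degree greater than $k$, so

$$
V_k\ge\frac1{10}\log\frac{L+1}{|k-L|+1}\qquad\text{for all }k\ge0 .
$$

If $\mathbb EX_i\le L+1$, choose an integer $k\ge0$ with $|k+\mathbb EX_i-L|\le1$. The variance of $X_i$ is at most $L+1$. By Jensen's inequality, the first component of the $k$th coefficient of $w_i$ is

$$
\mathbb E\,V_{k+X_i}\ge\beta_L:=\frac1{10}\log\frac{L+1}{2+\sqrt{L+1}} .
$$

For large $L$ this gives $\|w_i\|\ge1$, so $\nu=\|S_0w_i\|\ge1/(2N)$. Therefore

$$
\tau_i\le\frac{\nu^2+1/(20N^2)}{2\big(\nu-1/(20N)\big)^2}\le\frac{1.2}{1.62}<1 ,
$$

and $t_i\le2$ as well.

The steps are bounded below, so by induction we reach an index with $L\le\mathbb EX_i\le L+1$. There we can take $k=0$, and $\|e_i\|_S\ge\frac12\|w_i(0)\|\ge\frac12\beta_L$. Hence $\Gamma_\theta(CN^6,CN^6)\ge\beta_L/(2\sqrt3)$ for all large $L$. The theorem follows because $\Gamma_\theta$ is monotone and at least $1$. ∎

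Under strong enough over-relaxation, the error can grow exponentially until the last step.

**Theorem 4.2.** *Let $16/\pi^2<\theta<2$. There are constants $\mu>1$, $\alpha_0$ and $C$, depending only on $\theta$, with the following property. For every $m\ge2$ there are a problem with $\alpha\le\alpha_0$, a preconditioner with $\kappa\le C^m$, and a starting vector such that*

$$
\|e_{m-1}\|_S\ge C^{-1}\mu^{m-1}\|e_0\|_H,\qquad e_m=0 .
$$

*In particular, $\Gamma_\theta(\alpha_0,\kappa)\ge c\kappa^c$ for some $c=c(\theta)>0$.*

*Proof.* Let $\mathcal M$ denote the mean over $\zeta=e^{\mathrm i\psi}$. The function $\omega_*=\frac\pi4|1-\zeta|$ satisfies

$$
\mathcal M\omega_*=1,\qquad\mathcal M\big(|1-\zeta|^2/\omega_*\big)=16/\pi^2 .
$$

Approximate $(1-\epsilon)\omega_*+\epsilon$, with $\epsilon$ small, by a Fejér mean. This gives a positive trigonometric polynomial $\omega=1+\sum_{k\ge1}c_k\cos k\psi$ and a number $\theta'$ with $\mathcal M(|1-\zeta|^2/\omega)<\theta'<\theta$. Fix $\mu>1$ so close to $1$ that

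$$
\mathcal M\big(|1-\mu\zeta|^2/\omega\big)\le\theta',\qquad3(\mu^2-1)\le\tfrac12(\theta-\theta').
$$

Let $\xi_0,\dots,\xi_{m-1}$ be the standard basis of $\mathbb R^m$. Let $Z\xi_i=\xi_{i+1}$, with $Z\xi_{m-1}=0$, and put

$$
T_0=I+\sum_kc_k(Z^T)^k,\qquad d_i=(I-\mu Z)\xi_i .
$$

For $a(\zeta)=\sum a_j\zeta^j$ we have $\langle T_0a,a\rangle=\mathcal M(\omega|a|^2)$ and $\langle d_i,a\rangle=\mathcal M\big((1-\mu\zeta)\zeta^i\bar a\big)$. Thus $T_0$ and $(T_0)_s^{-1}$ are bounded uniformly in $m$, and the Cauchy–Schwarz inequality gives

$$
\langle(T_0)_s^{-1}d_i,d_i\rangle\le\theta'\qquad(0\le i<m).\tag{4.1}
$$

For small $r>0$ put

$$
\Lambda=\operatorname{diag}(1,r,\dots,r^{m-1}),\qquad X=T_0+\sum_kc_kr^kZ^k,\qquad T=(I-\mu rZ)^{-1}X .
$$

All the $O$-terms below are uniform in $m$. The matrix $Q=\Lambda^{-1}X$ is symmetric, and $\Lambda^{1/2}Q\Lambda^{1/2}=I+O(\sqrt r)$. So $\widehat S=Q^{-1}$ satisfies $\frac12\Lambda\le\widehat S\le2\Lambda$. With $S=T^{-1}$,

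$$
\widehat S^{-1}S\xi_i=\Lambda^{-1}(I-\mu rZ)\xi_i=r^{-i}d_i .\tag{4.2}
$$

Since $T=T_0+O(r)$ and $T_0^{-1}$ is unit upper triangular, $\langle S\xi_i,d_i\rangle=1+O(r)$. By (4.1) we can fix $r$, independently of $m$, so that $T_s\ge\frac12(\min\omega)I$ and

$$
\delta_i:=\theta\langle S\xi_i,d_i\rangle-\langle(T_s)^{-1}d_i,d_i\rangle\in\big[\tfrac12(\theta-\theta'),\,3\big].
$$

It remains to choose $H$. Let $Y=(I-Z/\mu)^{-1}$, so that $Yd_i=\xi_i-(\mu^2-1)\sum_{k\ge1}\mu^{-k}Z^k\xi_i$. Define $b_{m-1},\dots,b_0$ successively by

$$
b_i+(\mu^2-1)^2\sum_{k=1}^{m-1-i}\mu^{-2k}b_{i+k}=\delta_i .
$$

By induction the second term lies in $[0,3(\mu^2-1)]$, and so $0\le b_i\le3$. Put

$$
H=(T_s)^{-1}+Y^T\operatorname{diag}(b_i)\,Y .
$$

Then $T_s\ge H^{-1}$ and $\|d_i\|_H^2=\theta\langle S\xi_i,d_i\rangle$. The matrices $T$, $H$ and $H^{-1}$ are bounded uniformly in $m$. Lemma 4.1 gives a problem with $\alpha\le\alpha_0$ and $\kappa=O(r^{-m})$.

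If $e_i=\mu^i\xi_i$, then by (4.2) Algorithm 1.1 gives

$$
e_{i+1}=\mu^i\xi_i-\theta\mu^i\frac{\langle S\xi_i,d_i\rangle}{\|d_i\|_H^2}\,d_i=\mu^{i+1}Z\xi_i .
$$

Starting from $e_0=\xi_0$, we obtain $e_{m-1}=\mu^{m-1}\xi_{m-1}$ and $e_m=0$. The norms $\|\cdot\|_S$ and $\|\cdot\|_H$ are equivalent to the Euclidean norm uniformly in $m$, which completes the proof. ∎

Small errors in the inner solves can turn this transient growth into divergence. Suppose that the exact solve in Algorithm 1.1 is replaced by any $x_{i+1}$ with

$$
\|f-Ax_{i+1}-By_i\|_{A_s^{-1}}\le\varepsilon\|f-Ax_i-By_i\|_{A_s^{-1}} .\tag{4.3}
$$

**Corollary 4.1.** *Let $16/\pi^2<\theta<2$. For every $\varepsilon>0$ there are a problem with $\alpha\le\alpha_0(\theta)$, a preconditioner, and a run satisfying (4.3) in which $y_i$ is unbounded.*

*Proof.* Perform the $m$ exact steps of Theorem 4.2. Then $y_m=y$ and $f-Ax_m-By_m=-Be_{m-1}$. The norm of this residual is $\|e_{m-1}\|_H\ge C^{-1}\mu^{m-1}$.

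Now take $x_{m+1}=x+bBH^{-1}\widehat S\xi_0$ with $b\ne0$. Then $g_m=b\widehat S\xi_0$, and $\tau_m=\|\xi_0\|_{\widehat S}^2/\|\xi_0\|_H^2$ is bounded below independently of $m$. The choice $b=-2/(\theta\tau_m)$ gives $e_{m+1}=2e_0$.

The residual $A(x-x_{m+1})$ is bounded independently of $m$, so (4.3) holds when $m$ is large. Repeating these $m+1$ steps doubles the error each time. ∎

## 5 Conclusion

The exact adaptive Uzawa algorithm converges for all $0<\theta<2$, but its stability is not the same throughout this interval. For $\theta\le1$, the amplification of the error in the energy norm is bounded independently of the preconditioner. For fixed $\theta<1$, its worst-case order is $\log(2\min\{\alpha,\kappa\})$. For $\theta>16/\pi^2$, no bound in terms of $\alpha$ alone holds for all problems, and suitably chosen inner errors of arbitrarily small relative size can cause divergence.

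Two questions remain open. We have not located the transition within $1\le\theta\le16/\pi^2$, and we do not claim that either endpoint is sharp. At $\theta=1$, our bound in terms of $\alpha$ comes from a compactness argument, and we do not know whether it is logarithmic.

## References

[1] U. M. Ascher, K. van den Doel, H. Huang and B. F. Svaiter, Gradient descent and fast artificial time integration, *M2AN Math. Model. Numer. Anal.* 43 (2009), 689–708.

[2] L. Badea, Convergence of the linearized Uzawa and Arrow–Hurwicz methods for saddle point problems perturbed by a Navier–Stokes type operator, arXiv:2612.23198.

[3] M. Benzi, G. H. Golub and J. Liesen, Numerical solution of saddle point problems, *Acta Numer.* 14 (2005), 1–137.

[4] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, Uzawa type algorithms for nonsymmetric saddle point problems, *Math. Comp.* 69 (2000), 667–689.

[5] Z.-H. Cao, Fast Uzawa algorithms for solving non-symmetric stabilized saddle point problems, *Numer. Linear Algebra Appl.* 11 (2004), 1–24.

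[6] Q. Hu and J. Zou, An iterative method with variable relaxation parameters for saddle-point problems, *SIAM J. Matrix Anal. Appl.* 23 (2001), 317–338.

[7] K. Ito, H. Xiang and J. Zou, An inexact Uzawa algorithm for generalized saddle-point problems and its convergence, arXiv:1408.5547.

[8] H. Komatsu, Fractional powers of operators, II. Interpolation spaces, *Pacific J. Math.* 21 (1967), 89–111.

[9] H. Shen and H. Xiang, Adaptive Uzawa algorithm for nonsymmetric generalized saddle point problem, arXiv:1408.5550.

[10] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.

[11] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, *SIAM J. Control Optim.* 29 (1991), 119–138.

[12] Z. Xu, T. Jiang and L. Gao, A new Uzawa-exact type algorithm for nonsymmetric saddle point problems, arXiv:1802.04135.

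[13] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
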